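# PARAMETRIC WELL-POSEDNESS FOR STRONGLY MONOTONE VARIATIONAL-LIKE INEQUALITIES ON A HILBERT SPACE: THE ROLE OF CONDITION A

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, quasivariational-like inequalities on a real Hilbert space are studied for a continuous strongly η-monotone operator, an additive parameter, and constraint sets containing the unit ball about the current point. The kernel $\eta(u,v)$ is strongly monotone and bounded by a multiple of $\|u-v\|$. Such a family is proved to be parametrically well-posed whenever η is uniformly continuous and satisfies Condition A of Wang and Cheng. Continuity of η is not enough. On the separable infinite dimensional space, for every $\theta\in(0,1)$, we construct an operator which is θ-Hölder on bounded sets and a continuous skew kernel satisfying Condition A, such that the problem has no solution for an open dense set of parameters. The same failure occurs for a Lipschitz kernel without Condition A.

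2020 Mathematics Subject Classification: 49K40, 47H05, 47J20.

Keywords and phrases: parametric well-posedness, quasivariational-like inequalities, Condition A, η-monotone operator, surjectivity.

## 1. Introduction

A problem is well-posed if it has a solution and its approximate solutions lead to that solution. The notion goes back to Tykhonov [1]. It was developed for quasivariational inequalities by Lignola [2], for mixed quasivariational-like inequalities by Ceng et al. [3], and for parametric variational inequalities by Fang and Hu [4]. In 2011, Wang and Cheng [5] treated parametric problems in which $u-v$ is replaced by a continuous kernel $\eta(u,v)$. Starting from work of Mohan and Neogy [6], they introduced Condition A, which makes η homogeneous along segments. Their characterizations of parametric well-posedness have two clauses: the sets of approximate solutions are nonempty, and these sets shrink.

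For a strongly monotone operator and constraints that do not bind, the second clause is automatic. If the operator is continuous and $\eta(u,v)=u-v$, so is the first, by Minty's theorem [7]. Less is known for other kernels. Existence theorems such as that of Ansari and Yao [8] use affinity and weak continuity of the kernel, while Huang and Fang [9] make surjectivity part of the definition of maximal η-monotonicity. Browder [10] and Ray [11] treated kernels $\phi(u-v)$, with φ positively homogeneous and of dense range, under Lipschitz or Hölder type conditions on the operator. Continuity suffices when φ is a duality mapping (Deimling [12]). Lipschitz operators can be handled by the method of continuity; see [13] for a recent form. On the negative side, Ives and Preiss [14] constructed a continuous expansive map of Hilbert space which is not onto although its range has interior points.

In this paper, we ask whether the nonemptiness clause can be deleted under Condition A. We work in a Hilbert space, with constraints that do not bind, a continuous strongly η-monotone operator, and a kernel satisfying the usual bounds (2.2) below.

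In Section 3, we show that the clause can be deleted if η is uniformly continuous. No Hölder condition on the operator is needed, and the kernel need not be affine, weakly continuous, a duality mapping, or of dense range. In Section 4, we show that it cannot be deleted if η is only continuous, as in [5], even when η is skew and the operator is Hölder of any prescribed order below one on bounded sets. Nor can it be deleted for Lipschitz kernels without Condition A.

## 2. Preliminaries

Let $H$ be a real Hilbert space, and let $B(u,r)$ denote a closed ball. Let $T:H\to H$, $\eta:H\times H\to H$ and $F:H\to2^H$. Throughout the paper, we assume that

$$B(u,1)\subseteq F(u),\quad\forall u\in H. \tag{2.1}$$

For $x\in H$, we consider the problem

$(QVLI)_x$ Find $u\in H$ such that $u\in F(u)$ and $\langle Tu-x,\eta(u,v)\rangle\le0$, $\forall v\in F(u)$.

This is the problem of [5] with $X=E=K=H$ and $f(x,u,d)=\langle Tu-x,d\rangle$. Assumption (2.1) excludes failures caused by the constraint alone, such as $F(u)=[u+1,u+2]$ on the real line. We write $Q(x)$ for the solution set. Since $u\in F(u)$, the sets of approximate solutions used in [5] are

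$$Q_\varepsilon(y)=\{u:\langle Tu-y,\eta(u,v)\rangle\le\varepsilon,\ \forall v\in F(u)\},\qquad Q^\delta_\varepsilon(x)=\bigcup_{y\in B(x,\delta)}Q_\varepsilon(y).$$

**Definition 2.1.** The kernel η is said

(i) to be *admissible*, if there is $L\ge1$ such that for all $u,v\in H$,

$$\langle\eta(u,v),u-v\rangle\ge\|u-v\|^2,\qquad\|\eta(u,v)\|\le L\|u-v\|; \tag{2.2}$$

(ii) to be *skew*, if $\eta(u,v)=-\eta(v,u)$ for all $u,v\in H$;

(iii) to satisfy *Condition A* [5], if $\eta(u,u+\lambda(v-u))=\lambda\eta(u,v)$ for all $u,v\in H$ and $\lambda\in(0,1)$.

The second inequality in (2.2) is often called Lipschitz continuity of η. Here, the words continuous, uniformly continuous and Lipschitz always refer to η as a mapping on $H\times H$.

**Definition 2.2.** The operator $T$ is *strongly η-monotone*, if

$$\langle Tu-Tv,\eta(u,v)\rangle\ge\|u-v\|^2,\quad\forall u,v\in H. \tag{2.3}$$

Other positive constants in the lower bounds of (2.2) and (2.3) reduce to 1 by rescaling η and $T$.

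**Definition 2.3** [5]. Let $x_n\to x$. A sequence $\{u_n\}$ is *approximating* for $(QVLI)_x$, if $u_n\in Q_{\varepsilon_n}(x_n)$ for some $\varepsilon_n\downarrow0$. The family $\{(QVLI)_x:x\in H\}$ is *parametrically well-posed*, if each problem has exactly one solution and all its approximating sequences converge to it. It is *parametrically well-posed in generalized sense*, if each $Q(x)$ is nonempty and contains a cluster point of every approximating sequence for $(QVLI)_x$.

**Lemma 2.1.** *Let η be admissible, and let $T$ be continuous and strongly η-monotone. Then $T(H)$ is closed, $Q(x)=T^{-1}(x)$, and*

$$Q_\varepsilon^\delta(x)\subseteq T^{-1}(B(x,\varepsilon+\delta)),\qquad\operatorname{diam}Q_\varepsilon^\delta(x)\le2L(\varepsilon+\delta), \tag{2.4}$$

*where $\operatorname{diam}\emptyset=0$. The family is parametrically well-posed, in either sense, if and only if $T$ is onto.*

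**Proof.** By (2.2) and (2.3),

$$\|u-v\|\le L\|Tu-Tv\|. \tag{2.5}$$

Hence $T$ is injective, and its range is closed by continuity. If $z=Tu-y\ne0$, then $v=u-z/\|z\|$ lies in $F(u)$ and $\langle z,\eta(u,v)\rangle\ge\|z\|$. Thus $u\in Q_\varepsilon(y)$ implies $\|Tu-y\|\le\varepsilon$. This gives $Q(x)=T^{-1}(x)$ and (2.4). It also shows that $Tu_n\to x$ for every approximating sequence, so the last assertion follows from (2.5). □

We shall use the following known results.

**(a) Ekeland's principle** [15]. Let $G\ge0$ be continuous on a closed set $B\subseteq H$, let $u_0\in B$, and let $\alpha>0$. Then some $m\in B$ satisfies $\alpha\|m-u_0\|\le G(u_0)$ and $G(m')\ge G(m)-\alpha\|m'-m\|$ for all $m'\in B$.

**(b) The minimax theorem** [16]. Let $C$ be convex. If a real function on $C\times B(0,1)$ is affine in each variable and weakly continuous in the second, then $\inf_C\max_{B(0,1)}=\max_{B(0,1)}\inf_C$.

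**(c) Trace duality** [17, Section VI.6]. Let $d\otimes q$ be the operator $z\mapsto\langle q,z\rangle d$. Every continuous linear functional on the trace class acts on these operators by $d\otimes q\mapsto\langle Md,q\rangle$, for some bounded linear operator $M$.

**(d) The method of continuity.** Let $M:H\to H$ be Lipschitz and $\kappa,c>0$. Suppose that $M_s=(1-s)\kappa I+sM$ satisfies $\|M_su-M_sv\|\ge c\|u-v\|$ for all $u,v\in H$ and $s\in[0,1]$. Then $M$ is onto. Indeed, the contraction principle carries surjectivity from $M_s$ to $M_{s'}$ whenever $|s-s'|\operatorname{Lip}(M-\kappa I)<c$.

## 3. Parametric Well-posedness for Uniformly Continuous Kernels

In this section, we give sufficient conditions for parametric well-posedness. We say that $T$ *has descent fields*, if there is $c>0$ with the following property. For every $u_0\in H$ there is $\Lambda\ge0$ such that, for every unit vector $p$, some Λ-Lipschitz mapping $e:B(u_0,1)\to B(0,1)$ satisfies

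$$\langle T(u-te(u))-Tu,p\rangle\le-ct,\quad\forall u\in B(u_0,1),\ t\in(0,1). \tag{3.1}$$

For Lipschitz $T$, one would apply Ekeland's principle to $\|Tu-y\|$, as in [11]. For continuous $T$, a step along $e$ may change the components orthogonal to $p$ by too much. We therefore minimize over averages of values of $T$. The use of convexification with a quadratic penalty is in the spirit of Clarke and Ledyaev [18].

**Lemma 3.1.** *Let η be admissible and uniformly continuous on bounded sets. If $T$ is continuous, strongly η-monotone and has descent fields, then $T$ is onto.*

**Proof.** Since $T(H)$ is closed, it is enough to show that it is open. Fix $u_0$ and the corresponding Λ. Choose $\omega>0$ with $16\Lambda\omega\le c$. Choose $R\in(0,1]$ with $\|Tu-Tu_0\|\le\omega/2$ on $B=B(u_0,R)$. Let

$$\|y-Tu_0\|\le\min\{\omega/2,\ cR/4\},$$

and put $Su=Tu-y$. Then $\|Su\|\le\omega$ on $B$. We shall find a zero of $S$.

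Fix $r\in(0,R/4)$, and let $\lambda=2\omega/r^2$. For $m\in B$ and a random vector $Z$ with finitely many values in $B$, define

$$C(Z,m)=\|\mathbb E\,SZ\|+\lambda\mathbb E\|Z-m\|^2,\qquad G(m)=\inf_ZC(Z,m).$$

Suppose that $Z$ takes a value outside $B(m,r)$ with probability $w$. Replacing that value by $m$ raises the first term by at most $2\omega w$ and lowers the second by at least $\lambda r^2w=2\omega w$. So the infimum may be restricted to those $Z$ with $\|Z-m\|\le r$.

The function $G$ is nonnegative and Lipschitz on $B$, and $G(u_0)\le\|Su_0\|\le cR/4$. By (a), there is $m\in B(u_0,R/2)$ such that

$$G(m')\ge G(m)-\tfrac c2\|m'-m\|,\quad\forall m'\in B. \tag{3.2}$$

Apply (b) to $\mathbb E[\langle SZ,p\rangle+\lambda\|Z-m\|^2]$, regarded as a function of the law of $Z$ and of $p$. We obtain $p\in B(0,1)$ such that

$$G(m)\le\langle Su,p\rangle+\lambda\|u-m\|^2,\quad\forall u\in B. \tag{3.3}$$

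For $\delta>0$, choose $Z$ with $\|Z-m\|\le r$ and $C(Z,m)\le G(m)+\delta$. Averaging (3.3) over $u=Z$ gives

$$(1-\|p\|)\,\|\mathbb E\,SZ\|\le\delta. \tag{3.4}$$

We claim that $\|p\|<1$. Otherwise, let $e$ be as in (3.1), and let $0<t<R/4$. Both $Z-te(Z)$ and $m-te(m)$ lie in $B$. Averaging (3.3) over $u=Z-te(Z)$ and using (3.1), we get

$$0\le\delta-ct-2\lambda t\,\mathbb E\langle Z-m,e(Z)\rangle+\lambda t^2.$$

From (3.2) and $G(m-te(m))\le C(Z,m-te(m))$, we get

$$-\tfrac c2t\le\delta+2\lambda t\,\mathbb E\langle Z-m,e(m)\rangle+\lambda t^2.$$

Adding these inequalities yields

$$\tfrac c2t\le2\delta+2\lambda\Lambda r^2t+2\lambda t^2\le2\delta+\tfrac c4t+2\lambda t^2.$$

Let $\delta\to0$, divide by $t$, and let $t\to0$. This gives $c\le0$, a contradiction, and the claim follows.

By (3.4), for every $r\in(0,R/4)$ there are now $m_r\in B$ and $Z_r$ with

$$\|Z_r-m_r\|\le r,\qquad\|\mathbb E\,SZ_r\|\le r.$$

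Taking $Z_r$ and $Z_{r'}$ independent and using (2.3), we have

$$\begin{aligned}\mathbb E\|Z_r-Z_{r'}\|^2&\le\mathbb E\langle SZ_r-SZ_{r'},\eta(Z_r,Z_{r'})\rangle\\&\le2LR(r+r')+2\omega\,\mathbb E\|\eta(Z_r,Z_{r'})-\eta(m_r,m_{r'})\|.\end{aligned}$$

The right side tends to zero as $r,r'\to0$, by uniform continuity on $B\times B$. Hence $m_r$ converges to some $u\in B$. Continuity of $S$ at $u$ gives $Su=\lim_{r\to0}\mathbb E\,SZ_r=0$. □

If $p$ is a value of $\eta(u,\cdot)$, then Condition A gives a descent direction at $u$ directly. The next two lemmas deal with an arbitrary $p$.

**Lemma 3.2.** *Suppose that to each unit vector $d$ there is assigned $Jd\in H$ with $\langle Jd,d\rangle\ge1$ and $\|Jd\|\le L$. Then for every unit vector $p$ there is $e\in B(0,L)$ such that $e\otimes p$ belongs to the closed convex hull, in the trace norm, of $\{d\otimes Jd:\|d\|=1\}$.*

**Proof.** The set $\{e\otimes p:\|e\|\le L\}$ is convex and weakly compact in the trace class. Suppose that it misses the closed convex hull. By strict separation and (c), there is a bounded linear operator $M$ with

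$$\kappa:=\inf_{\|d\|=1}\langle Md,Jd\rangle>\sup_{\|e\|\le L}\langle Me,p\rangle=L\|M^*p\|.$$

For $M_s=(1-s)\kappa I+sM$ and $\|d\|=1$, we have $\langle M_sd,Jd\rangle\ge\kappa$, and so $\|M_sd\|\ge\kappa/L$. By (d), $M$ is invertible, with $\|M^{-1}\|\le L/\kappa$. Therefore $\|M^*p\|\ge\kappa/L$, a contradiction. □

**Lemma 3.3.** *Let η be admissible and depend only on $u-v$. Let $T$ be continuous and strongly η-monotone. Then for every unit vector $p$ there is $e\in B(0,L)$ such that*

$$\langle T(u+te)-Tu,p\rangle\ge t,\quad\forall u\in H,\ t>0.$$

**Proof.** For each unit vector $d$, let $Jd$ be the weak limit of a subsequence of $n\eta(d/n,0)$. By (2.2), Lemma 3.2 applies. Let $e$ be the vector it provides.

Fix $u$ and $t$. The segment $[u,u+te]$ is compact, so there is $K$ such that $\|Tw\|\le K$ within distance $2\varepsilon$ of it, for all small $\varepsilon>0$. For such an ε, Lemma 3.2 and the singular value decomposition give an identity of finite sums

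$$\sum_i\lambda_i\,d_i\otimes Jd_i=e\otimes p+\sum_js_j\,a_j\otimes b_j. \tag{3.5}$$

Here the left side is a convex combination with $\|d_i\|=1$, the systems $\{a_j\}$ and $\{b_j\}$ are orthonormal, $s_j\ge0$, and $\sum_js_j\le\varepsilon^2$.

Let $V$ be the span of $e$, the $d_i$ and the $a_j$. Let φ be a smooth probability density on $V$ supported in $B(0,\varepsilon)$, and put

$$T_\varepsilon w=\int_VT(w+z)\varphi(z)\,dz.$$

This mapping is smooth on each translate of $V$. It satisfies (2.3), because η depends only on $u-v$. Apply (2.3) to the pair $w+d_i/n$, $w$, and multiply by $n^2$. The difference quotients converge in norm, so in the limit $\langle\partial_{d_i}T_\varepsilon(w),Jd_i\rangle\ge1$. By (3.5),

$$\langle\partial_eT_\varepsilon(w),p\rangle+\sum_js_j\langle\partial_{a_j}T_\varepsilon(w),b_j\rangle\ge1. \tag{3.6}$$

We remove the sum by a second averaging. Let $\tau_j$ be independent random variables with density $\cos^2(\pi\tau/2)$ on $[-1,1]$, and put $Z=\sum_j\sqrt{s_j}\,\tau_ja_j$. Then $\|Z\|\le\varepsilon$. Integration by parts in each $\tau_j$ gives

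$$\sum_js_j\mathbb E\langle\partial_{a_j}T_\varepsilon(w+Z),b_j\rangle=\mathbb E\Big\langle T_\varepsilon(w+Z),\ \pi\sum_j\sqrt{s_j}\tan(\pi\tau_j/2)\,b_j\Big\rangle.$$

Since $\mathbb E\tan^2(\pi\tau_j/2)=1$ and the $b_j$ are orthonormal, the right side is at most $\pi K\varepsilon$ for $w$ on the segment. Average (3.6) at $w+Z$ and integrate along the segment. We obtain

$$\mathbb E\langle T_\varepsilon(u+te+Z)-T_\varepsilon(u+Z),p\rangle\ge(1-\pi K\varepsilon)t.$$

Letting $\varepsilon\to0$ and using continuity of $T$ at the two endpoints completes the proof. □

**Theorem 3.1.** *Let $F$ satisfy (2.1), let η be admissible, and let $T$ be continuous and strongly η-monotone. Suppose that one of the following conditions holds:*

(i) *η depends only on $u-v$ and is uniformly continuous on bounded sets;*

(ii) *η satisfies Condition A, is Lipschitz on bounded sets, and*

$$\langle\eta(u,v)-\eta(u,w),w-v\rangle\ge\|v-w\|^2,\quad\forall u,v,w\in H.$$

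*Then $T$ is onto, and $\{(QVLI)_x:x\in H\}$ is parametrically well-posed.*

**Proof.** By Lemmas 2.1 and 3.1, it suffices to find descent fields. In case (i), take the constant field $e/L$, with $e$ from Lemma 3.3, and $c=1/L$.

In case (ii), the mapping $J_u(d)=\eta(u,u-d)$ is continuous and strongly monotone with constant 1, and $J_u(0)=0$. By Minty's theorem [7], it is a bijection with a nonexpansive inverse. For a unit vector $p$, put $e(u)=J_u^{-1}(p)$. Then $1/L\le\|e(u)\|\le1$. For $u,u'\in B(u_0,1)$,

$$\|e(u)-e(u')\|\le\|J_{u'}(e(u'))-J_u(e(u'))\|\le\Lambda\|u-u'\|,$$

where Λ does not depend on $p$. Condition A gives $\eta(u,u-te(u))=tp$ for $t\in(0,1)$. Hence (2.3) yields (3.1) with $c=L^{-2}$. □

For uniformly continuous kernels, Condition A is the only further hypothesis needed.

**Theorem 3.2.** *Let $F$ satisfy (2.1). Let η be admissible, uniformly continuous on $H\times H$, and satisfy Condition A. Then every continuous strongly η-monotone operator $T$ is onto, and $\{(QVLI)_x:x\in H\}$ is parametrically well-posed.*

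**Proof.** Condition A implies $\eta(u,u-td)=t\eta(u,u-d)$ for all $t>0$. By uniform continuity, there is $\delta>0$ such that $\|u-u'\|\le\delta$ implies

$$t\|\eta(u,u-d)-\eta(u',u'-d)\|=\|\eta(u,u-td)-\eta(u',u'-td)\|\le1$$

for all $d$ and all $t>0$. Letting $t\to\infty$, we see that $u\mapsto\eta(u,u-d)$ is locally constant, and hence constant. Thus Theorem 3.1(i) applies. □

**Example 3.1.** Let $H=V_1\oplus\dots\oplus V_k$, and let $M$ be a bounded linear operator with $\max_i\langle(Md)_i,d_i\rangle\ge\alpha\|d\|^2$ for some $\alpha>0$. This does not require $M$ to be monotone. Let $g_i:V_i\to V_i$ be arbitrary continuous monotone mappings, and put $(Tu)_i=(Mu)_i+g_i(u_i)$. Set $\eta(u,u)=0$ and, for $d=u-v\ne0$,

$$\eta(u,v)_i=\Big(1+\frac{1+\|M\|}{\alpha^2}\cdot\frac{\max\{\langle(Md)_i,d_i\rangle,0\}}{\|d\|^2}\Big)d_i.$$

This kernel is admissible and Lipschitz, and it satisfies Condition A. We have $\langle Md,\eta(u,v)\rangle\ge\|d\|^2$, and the $g_i$ contribute nonnegative terms to (2.3). By Theorem 3.2, the family is parametrically well-posed.

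## 4. Failure of Parametric Well-posedness for Continuous Kernels

In this section, $H$ is separable and infinite dimensional, and $\theta\in(0,1)$ is fixed. We construct $A:H\to H$ with $\|Au-Av\|=\|u-v\|^\theta$, such that the direction of every line stays uniformly away from the span of all increments of $A$ along that line. Controlling the whole span is what will give Condition A.

We begin with a lemma on sequences. Put

$$r_m=\frac{(m-\theta)^2}{(m+1)(m+2)}>0,\quad m=0,1,2,\dots.$$

**Lemma 4.1.** *There exist $\rho,\gamma\in(0,1)$, depending only on θ, such that every summable nonnegative sequence with $q_{m+2}\ge r_mq_m$ for all $m\ge0$ satisfies*

$$\sum_{m\ge0}\rho^mq_m\le(\rho-\gamma)\sum_{m\ge0}q_m.$$

**Proof.** Let $\beta_0=1$, $\beta_1=0$ and $\beta_{m+2}=r_m\beta_m$. We first show that

$$\sum_{m\ge2}(m-1)\beta_m>1. \tag{4.1}$$

We may assume that $\sum m\beta_m<\infty$. The numbers $c_m=m(m-1)\beta_m$ satisfy

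$$c_{m+2}-c_m=\big(\theta^2-(2\theta-1)m\big)\beta_m.$$

Hence $c_m$ converges along even $m$. The limit is zero, because $\sum_{m\ge1}c_m/m<\infty$. Summing over even $m$ and using $2\theta-1<\theta^2$, we obtain

$$\theta^2\sum\beta_m=(2\theta-1)\sum m\beta_m<\theta^2\sum m\beta_m,$$

which is (4.1).

By monotone convergence, we can choose $\rho\in(0,1)$ such that

$$\kappa:=\sum_{m\ge2}(\rho+\dots+\rho^{m-1})\beta_m>1.$$

If this sum is infinite, take $\kappa=2$ below. Let $D=\sum_{m\ge2}(\rho-\rho^m)q_m$. Since $q_m\ge\beta_mq_0$, we have $D\ge\kappa(1-\rho)q_0$. Therefore

$$\sum_{m\ge0}(\rho-\rho^m)q_m=D-(1-\rho)q_0\ge(1-\kappa^{-1})D\ge(1-\kappa^{-1})\rho(1-\rho)\sum_{m\ge2}q_m.$$

Finally, $\sum_{m\ge0}q_m\le(1+r_0^{-1}+r_1^{-1})\sum_{m\ge2}q_m$, and the conclusion follows. □

Next, we write Schoenberg's embedding [19] of the metric $\|u-v\|^\theta$ in terms of the standard exponential vectors of Fock space. For a closed subspace $V$ of $H$, let

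$$\mathcal E(V)=\mathbb R\oplus V\oplus V^{\otimes2}\oplus\cdots,\qquad\mathcal F(V)=L^2\big((0,\infty),\nu;\mathcal E(V)\big),$$

where the sums and tensor products are those of Hilbert spaces, and

$$d\nu=\frac{\theta}{2\Gamma(1-\theta)}s^{-1-\theta}ds.$$

Define

$$\psi(z)=e^{-\|z\|^2}\Big(\sqrt{2^m/m!}\;z^{\otimes m}\Big)_{m\ge0},\qquad\Phi(u)(s)=\psi(\sqrt s\,u)-\psi(0).$$

Then $\langle\psi(z),\psi(w)\rangle=e^{-\|z-w\|^2}$, and so

$$\|\Phi(u)-\Phi(v)\|^2=\int_0^\infty2\big(1-e^{-s\|u-v\|^2}\big)d\nu=\|u-v\|^{2\theta}.$$

Choose closed subspaces $\{0\}=H_0\subset H_1\subset\cdots$ with dense union and with each $H_{n+1}\ominus H_n$ infinite dimensional. Let $P_n$ be the orthogonal projection onto $H_n$. The spaces $\mathcal F(H_n)$ increase and have dense union in $\mathcal F(H)$. The space $\mathcal F(H_0)=L^2(\nu)$ and all the spaces $\mathcal F(H_{n+1})\ominus\mathcal F(H_n)$ are separable and infinite dimensional. Hence there is a linear isometry $U$ of $\mathcal F(H)$ onto $H$ with

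$$U\mathcal F(H_n)=H_{n+1},\quad n\ge0.$$

We put $A=U\Phi$. Thus

$$\|Au-Av\|=\|u-v\|^\theta. \tag{4.2}$$

For an affine line ℓ in $H$, let $S_\ell$ be the closed linear span of $\{Aw-Aw':w,w'\in\ell\}$.

**Lemma 4.2.** *If ℓ is a line with unit direction vector $d$, then $\operatorname{dist}(d,S_\ell)\ge\gamma$.*

**Proof.** Since $P_0d=0$ and $P_nd\to d$, there is $n\ge0$ with

$$\sigma:=\|P_nd\|^2\le\rho<\|P_{n+1}d\|^2.$$

We show that

$$\|P_{n+1}\xi\|^2\le(\rho-\gamma)\|\xi\|^2,\quad\forall\xi\in S_\ell. \tag{4.3}$$

Parametrize ℓ by $w(t)=b+td$, where $b\in\ell$ is chosen so that $(I-P_n)b\perp(I-P_n)d$. Put $h=\|(I-P_n)b\|$. It suffices to consider finite sums $\xi=\sum_ic_iAw(t_i)$ with $\sum_ic_i=0$. For these, $(U^{-1}\xi)(s)=\sum_ic_i\psi(\sqrt s\,w(t_i))$. Let

$$g_m(s)=\sum_ic_it_i^me^{-st_i^2},\qquad q_m=\int_0^\infty\frac{(2s)^m}{m!}g_m(s)^2d\nu.$$

Expanding $e^{2st_it_j}$ in a power series gives

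$$\|\xi\|^2=\int_0^\infty\sum_{i,j}c_ic_je^{-s(t_i-t_j)^2}d\nu=\sum_mq_m. \tag{4.4}$$

The orthogonal projection of $\mathcal E(H)$ onto $\mathcal E(H_n)$ is $\Pi=\bigoplus_mP_n^{\otimes m}$, and

$$\langle\Pi\psi(z),\psi(z')\rangle=\exp\big(-\|z-z'\|^2-2\langle(I-P_n)z,z'\rangle\big).$$

By the choice of $b$, we have $\langle(I-P_n)w(t),w(t')\rangle=h^2+(1-\sigma)tt'$. Since $U\mathcal F(H_n)=H_{n+1}$, it follows that

$$\begin{aligned}\|P_{n+1}\xi\|^2&=\int_0^\infty e^{-2sh^2}\sum_{i,j}c_ic_je^{-st_i^2-st_j^2+2s\sigma t_it_j}d\nu\\&=\int_0^\infty e^{-2sh^2}\sum_m\frac{(2s\sigma)^m}{m!}g_m(s)^2d\nu\le\sum_m\rho^mq_m.\end{aligned} \tag{4.5}$$

We now compare $q_{m+2}$ with $q_m$. Let $a=m-\theta\ne0$. Then $s^ag_m(s)^2$ tends to zero at both ends of $(0,\infty)$. For $m=0$, this holds because $g_0$ is bounded and $g_0(s)=O(s)$ at zero. For $m\ge1$, it holds because $a>0$ and $g_m$ is bounded and decays exponentially. Integration by parts gives

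$$a\int_0^\infty s^{a-1}g_m^2\,ds=-2\int_0^\infty s^ag_mg_m'\,ds.$$

The Cauchy-Schwarz inequality then gives Hardy's inequality

$$\int_0^\infty s^{a+1}(g_m')^2ds\ge\frac{a^2}4\int_0^\infty s^{a-1}g_m^2ds.$$

As $g_m'=-g_{m+2}$, this says that $q_{m+2}\ge r_mq_m$. Lemma 4.1, (4.4) and (4.5) now prove (4.3).

Finally, let $\xi\in S_\ell$ be a unit vector. The symmetric operator $d\otimes d-\xi\otimes\xi$ has rank at most two and eigenvalues $\pm\sqrt{1-\langle d,\xi\rangle^2}$. Therefore

$$\gamma\le\|P_{n+1}d\|^2-\|P_{n+1}\xi\|^2=\operatorname{tr}\big(P_{n+1}(d\otimes d-\xi\otimes\xi)\big)\le\sqrt{1-\langle d,\xi\rangle^2}.$$

The right side is $\operatorname{dist}(d,\mathbb R\xi)$, and the lemma follows. □

**Theorem 4.1.** *Let $H$ be separable and infinite dimensional, let $F$ satisfy (2.1), and let $\theta\in(0,1)$. There exist an operator $T$ and a kernel η such that:*

(i) *η is admissible, continuous and skew, and satisfies Condition A;*

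(ii) *$\|Tu-Tv\|\le\|u-v\|+\|u-v\|^\theta$ and $\langle Tu-Tv,\eta(u,v)\rangle=\|u-v\|^2$ for all $u,v\in H$;*

(iii) *the set $Y=\{x:Q(x)\ne\emptyset\}$ is closed and nowhere dense, and contains no nonconstant rectifiable curve;*

(iv) *$Q_\varepsilon^\delta(x)=\emptyset$ whenever $\varepsilon+\delta<\operatorname{dist}(x,Y)$.*

*In particular, $\{(QVLI)_x:x\in H\}$ is not parametrically well-posed, even in generalized sense.*

**Proof.** Let $T=I+A$, and let $R_\ell$ be the orthogonal projection onto $S_\ell^\perp$. For $u\ne v$, let ℓ be the line through $u$ and $v$, with unit direction $d$. Define

$$\eta(u,v)=\frac{R_\ell(u-v)}{\|R_\ell d\|^2},\qquad\eta(u,u)=0.$$

By Lemma 4.2, $\|R_\ell d\|\ge\gamma$. Hence

$$\langle\eta(u,v),u-v\rangle=\|u-v\|^2,\qquad\|\eta(u,v)\|\le\gamma^{-1}\|u-v\|,$$

so η is admissible with $L=1/\gamma$. For pairs on a fixed line, η is a fixed linear function of $u-v$. It is therefore skew and satisfies Condition A. Moreover, $\eta(u,v)\perp Au-Av$, which together with (4.2) proves (ii).

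Next, we prove that η is continuous. On the diagonal, this follows from (2.2). Let $(u_k,v_k)\to(u,v)$ with $u\ne v$. Let $\ell_k$ and ℓ be the corresponding lines, with unit directions $d_k\to d$. Choose plane rotations $O_k$ with $O_kd=d_k$ and $\|O_k-I\|\to0$. The surjective isometries $j_k(w)=u_k+O_k(w-u)$ map ℓ onto $\ell_k$ and converge pointwise to the identity.

Let $W$ be the closed span of all increments $Aw-Aw'$, $w,w'\in H$. By (4.2),

$$2\langle Aw-Aw',Az-Az'\rangle=\|w-z'\|^{2\theta}+\|w'-z\|^{2\theta}-\|w-z\|^{2\theta}-\|w'-z'\|^{2\theta}.$$

Thus $Aw-Aw'\mapsto Aj_k(w)-Aj_k(w')$ extends to a linear isometry $V_k$ of $W$ onto itself. Extend $V_k$ by the identity on $W^\perp$. Continuity of $A$ gives $V_k\to I$ strongly, and hence $V_k^{-1}\to I$ strongly. Since $V_kS_\ell=S_{\ell_k}$, we have $R_{\ell_k}=V_kR_\ell V_k^{-1}\to R_\ell$ strongly. Therefore $\eta(u_k,v_k)\to\eta(u,v)$, which completes the proof of (i).

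By Lemma 2.1, $Y=T(H)$ is closed and (iv) holds. By (4.2) and (2.5),

$$\|u-v\|^\theta\le\|Tu-Tv\|+\|u-v\|\le(1+L)\|Tu-Tv\|.$$

Suppose that $Tu$ and $Tv$ are joined in $Y$ by a curve of finite length $l$. Dividing it into $k$ arcs of equal length, we obtain

$$\|u-v\|\le k\big((1+L)l/k\big)^{1/\theta}\to0\quad(k\to\infty).$$So $u=v$. Hence every rectifiable curve in $Y$ is constant. In particular, $Y$ has empty interior, and (iii) follows. □

**Remark 4.1.** Take $F(u)=H$ or $F(u)=B(u,1)$. Then the data of Theorem 4.1 satisfy all the standing hypotheses of [5, Theorems 3.1, 3.2, 4.1 and 4.2]. By (2.4), the diameter and the Kuratowski measure of $Q^\delta_\varepsilon(x)$ are $O(\varepsilon+\delta)$, uniformly in $x$. Thus the clause $Q_\varepsilon^\delta(x)\ne\emptyset$ cannot be deleted from any of those theorems, even for unconstrained strongly η-monotone problems with a skew admissible kernel.

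The same operator shows that Condition A cannot be omitted from Theorem 3.2.

**Theorem 4.2.** *The operator $T=I+A$ is strongly $\tilde\eta$-monotone for some admissible skew kernel $\tilde\eta$ which is Lipschitz on $H\times H$. Conclusions* (iii) *and* (iv) *of Theorem 4.1 hold for this kernel as well.*

**Proof.** For $\alpha,r>0$, define $\Psi(u,v,r)\in\mathcal F(H)$ by

$$\Psi(u,v,r)(s)=r^{1-\theta}e^{-\alpha sr^2}\big(\psi(\sqrt s\,u)-\psi(\sqrt s\,v)\big).$$

Put $N(u,v)=U\Psi(u,v,\|u-v\|)$ for $u\ne v$, and $N(u,u)=0$. Then $N$ is skew and $\|N(u,v)\|\le\|u-v\|$.

We have $\|\psi(z)-\psi(w)\|\le\sqrt2\|z-w\|$. The substitution $s\mapsto s/r^2$ therefore gives a constant $C=C(\alpha,\theta)$ such that

$$\|\Psi(u,v,r)-\Psi(u',v',r)\|\le C(\|u-u'\|+\|v-v'\|),\qquad\|\partial_r\Psi(u,v,r)\|\le C\frac{\|u-v\|}r.$$

Given two pairs with $\|u-v\|\le\|u'-v'\|$, first increase $r$ from the smaller value to the larger one, and then replace $(u,v)$ by $(u',v')$. The two estimates show that $N$ is Lipschitz.

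For $u\ne v$, let $r=\|u-v\|$, $d=(u-v)/r$ and $\xi=(Au-Av)/r^\theta$. The same substitution gives

$$\|r^{-1}N(u,v)-\xi\|^2=\int_0^\infty2(1-e^{-\alpha s})^2(1-e^{-s})\,d\nu.$$

By dominated convergence, we can fix α so that this is at most $(\gamma^2/4)^2$. Both $d$ and ξ are unit vectors, so Lemma 4.2 gives

$$\langle d+\xi,d\rangle=\langle d+\xi,\xi\rangle\ge1-\sqrt{1-\gamma^2}\ge\gamma^2/2.$$

Consequently, $\tilde\eta(u,v)=4\gamma^{-2}(u-v+N(u,v))$ satisfies

$$\langle\tilde\eta(u,v),u-v\rangle\ge\|u-v\|^2,\qquad\langle\tilde\eta(u,v),Au-Av\rangle\ge0.$$

Thus $\tilde\eta$ is admissible and $T$ is strongly $\tilde\eta$-monotone. The last assertion follows from Lemma 2.1, since $T(H)$ is unchanged. □

**Remark 4.2.** The restrictions $\theta<1$ and $\dim H=\infty$ are necessary. For any admissible kernel, a Lipschitz strongly η-monotone operator is onto by (d), since each $(1-s)I+sT$ satisfies (2.3) and hence (2.5). In finite dimensions, a continuous one is onto by (2.5) and invariance of domain.

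**Remark 4.3.** The constant $L$ in Theorems 4.1 and 4.2 depends on θ. We have not decided whether Theorem 3.2 remains true for all admissible kernels with Condition A that are only Lipschitz on bounded sets. Theorem 3.1(ii) covers part of that case.
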